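# The Value of Node Prices in Deadline-Constrained Wireless Networks with Fixed Routes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singh and Kumar showed that node prices yield a throughput-optimal policy for networks with fixed routes, independent packet losses, end-to-end deadlines and time-average transmission budgets. We determine how much of the rate region can be guaranteed without these prices when routes have at most $L$ links.

Suppose that the rule for retransmitting or dropping a packet is fixed from its deadline and its route's reliabilities alone, while admission rates are optimized globally. The best worst-case guarantee is then a fraction $c_L$ of the rate region, where $c_1=1$, $c_2=3/4$ and
$$c_L=\exp\big(-e^{1-e}L+O(\sqrt L)\big).$$

The same constants govern the cost of limited communication. Suppose that each flow has a throughput target and that the targets are jointly feasible. Nodes that know only the routes and parameters of their own flows can deliver a fraction $c_{L-1}$ of every target. No fixed number of initial rounds of message exchange improves this worst-case guarantee, even with unlimited downstream signalling afterwards. In this second problem an exponential loss can occur only when a target is an exponentially small fraction of the flow's arrival rate.

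## I. Introduction

This paper concerns multi-hop networks in which a packet is useful only if it arrives by its deadline. Without deadlines, relays on fixed routes have little to decide. They forward whatever they receive, and it is enough for each source to adjust its rate to the total price of its route [6], [7]. With deadlines and unreliable links, a relay must also decide whether a delayed packet is still worth a transmission.

Singh and Kumar [1] solved this problem under time-average transmission budgets. Each node posts a price, and each packet follows the solution of a small dynamic program. The resulting policy needs no knowledge of the network state. Its dropping thresholds, however, depend on the individual prices of the downstream nodes, and those prices depend on the rest of the network.

We ask how much further the decentralization can be taken. Can the thresholds be fixed once, leaving all adaptation to the sources? If not, can good thresholds be found from nearby information?

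Both questions reduce to a conflict among the nodes of one route. A node that is short of power would like to handle only packets that have suffered no delay so far. To supply it with such packets, the nodes before it must discard most of what they carry. A rule that ignores prices must therefore be economical for every node at once.

We find the best compromise up to a subexponential factor. On routes of $L$ links, the worst-case loss grows by a factor $e^{R}\approx1.1965$ per link, where
$$R=e^{1-e}=0.17937\ldots$$
The guarantee holds for all reliabilities and deadlines, and it does not depend on the size of the network or the number of flows. The matching example is a single flow on identical links.

We then consider protocols that must support given per-flow targets after communicating within a bounded distance. For every kind of flow we identify the best possible guarantee exactly. It is attained without any such communication. Beating it by a fixed margin requires information from a distance logarithmic in the network size, already for routes of three links.

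These results are consistent with the optimality theorem of [1]. They show that its use of prices inside the network cannot be replaced by admission control. They also show that the communication-free operation envisaged there cannot support every feasible target vector. As in [1], we do not model interference, and packets are neither copied nor coded.

## II. System Model

There are $V$ nodes and finitely many flows. Each flow has a fixed loop-free route of at most $L$ links. An attempt to send a packet over link $l$ takes one slot and succeeds with probability $p_l\in(0,1]$, independently of everything else. The sender learns the outcome.

A node may attempt many packets in a slot. If $U_v(t)$ is the number attempted by node $v$ in slot $t$, we require
$$\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t=1}^TU_v(t)\le M_v.\tag{1}$$

The initial *slack* of a packet is the number of slots allowed to it minus the number of links on its route. Each slot in which the packet does not advance uses one unit of slack. A packet with negative slack is discarded.

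Packets arrive according to renewal processes that are independent across flows. Within a flow, the slacks are i.i.d. and bounded, and they do not depend on the policy. Let $a_f(s)$ be the arrival rate of packets of flow $f$ with slack $s\ge0$.

The throughput of a flow is the limit inferior of its expected number of timely deliveries per slot. The rate region $\boldsymbol\Lambda$ consists of the vectors $\mathbf q\geq 0$ for which some policy, possibly centralized, satisfies (1) and gives every flow $f$ throughput at least $q_f$.

## III. Previous Works

Reference [1] introduced the packet-level decomposition and a subgradient iteration for the prices. References [2], [3] add routing, power control and interference. Reference [4] treats a Markov environment by linear programming. Tsanikidis and Ghaderi [5] obtain near-optimal policies under hard link capacities of order $\epsilon^{-2}\log(L/\epsilon)$. In this line of work, forwarding decisions come from a network-wide optimization. We know of no earlier tight bound on the loss from forwarding without one.

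Linear programming with local information goes back to Papadimitriou and Yannakakis [8]. Kuhn, Moscibroda and Wattenhofer [9] studied the trade-off between distance and accuracy for packing problems. The work closest to Section VII is that of Floréen et al. [10], [11]. They show that the local approximability threshold of max-min linear programs is $\Delta_I(1-1/\Delta_K)$, where $\Delta_I$ and $\Delta_K$ bound the number of variables in a constraint and in an objective. Our tree construction uses the same indistinguishability idea. Their guarantee deteriorates as more flows share a node, and their hard instances are not deadline networks. Our threshold depends only on the flows' own parameters.

The change of measure in Section V is standard in large deviations; see, for example, [13]. The main new step is Lemma 3, which finds one division of the slack that is good for every node. Besides the minimax theorem and Doob's inequality, we use the following result of Alqasem, Aravinda, Marsiglietti and Melbourne [12, Theorem 1.1]. If an integer-valued random variable $T$ has a log-concave mass function, then
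$$\mathbb P(T<\mathbb ET+1)\ge1/e.\tag{2}$$
Sums of independent geometric random variables are log-concave.

## IV. Characterizing the Rate Region

Consider one packet with slack $s$ on a route with reliabilities $\mathbf p=(p_1,\dots,p_n)$. A *rule* attempts the packet in every slot until it is delivered or dropped. The decision to drop may depend on the packet's own history and on independent random numbers.

Let $X_i$ be the number of failures that would precede the first success on link $i$. These variables are independent, with $\mathbb P(X_i=x)=p_i(1-p_i)^x$. Put
$$G_j(s)=\mathbb P(X_{j+1}+\dots+X_n\le s),\qquad 0\le j\le n.$$
Let $A_j$ be the event that the packet crosses link $j$, and let $x_j=\mathbb P(A_j)$. We take $A_0$ to be the sure event. The expected number of attempts on link $j$ is $x_j/p_j$.

Since $A_j$ is independent of $X_{j+1},\dots,X_n$,
$$x_n\le x_jG_j(s).\tag{3}$$
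Equality holds for the rule $\rho_j$ that allows one attempt on each of the first $j$ links and never gives up afterwards.

A *plan* for flow $f$ assigns a rule to every initial slack. Its crossing rates are $z_j=\sum_sa_f(s)x_j(s)$. Let $Z_f$ be the set of vectors $(z_1,\dots,z_n)$ obtained from plans. Every rule is a mixture of finitely many deterministic rules, so $Z_f$ is compact and convex. It contains $0$.

The next lemma is the decomposition of [1], [2] in the form that we need.

**Lemma 1.** *Under any policy, every limit point of flow $f$'s vector of expected link crossings per slot lies in $Z_f$. Hence $\mathbf q\in\boldsymbol\Lambda$ if and only if some choice of plans delivers at least $\mathbf q$ and satisfies (1).*

*Proof.* Describe a packet by its link and its remaining slack. Pass to a subsequence along which the expected frequencies of attempting, waiting and dropping converge in every state. Lifetimes are bounded, so the limits satisfy the conservation equations of the single-packet process with input $a_f(\cdot)$. They are therefore reproduced when each packet chooses its actions independently, in proportion to these frequencies.

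Waiting can be removed by decrementing a private copy of the slack instead. This changes no crossing probability. Finally, under any policy, expected attempts on link $l$ equal expected crossings divided by $p_l$. ∎

## V. The Single Packet Problem Without Prices

By (3), each delivery costs at least $1/G_j(s)$ crossings of link $j$ on average. For $j=0$, it costs at least $1/G_0(s)$ arrivals. Define the *efficiency* of a rule as
$$\min_{0\le j\le n}\ \frac{x_n}{x_jG_j(s)},\tag{4}$$
with value $0$ if $x_n=0$. It measures how close the rule comes to all these minima at once.

Let $c(\mathbf p,s)$ be the largest efficiency. It is attained by compactness, and we call a rule that attains it *efficient*. Put
$$c_n=\inf\{c(\mathbf p,s):\mathbf p\in(0,1]^n,\ s=0,1,2,\dots\},\qquad c_0=1.$$
The sequence $c_n$ is nonincreasing. Indeed, a rule for the route $(1,\mathbf p)$, conditioned on crossing the first link, is a rule for $\mathbf p$ with no smaller efficiency.

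### A. Delay Profiles

In Lemmas 2–4 we assume that all $p_i<1$. The geometric law with mean $w\geq0$ is $\nu_w(x)=w^x/(1+w)^{x+1}$. Its variance is $w(1+w)$, and its entropy is
$$H(w)=(1+w)\ln(1+w)-w\ln w.$$
The function $H$ is an increasing concave bijection of $[0,\infty)$. The relative entropy of $\nu_w$ with respect to the law of $X_i$ is
$$I_i(w)=-\ln p_i+\mu_iw-H(w),\qquad \mu_i=-\ln(1-p_i)>0.$$
It is continuous, convex and nonnegative, and it vanishes at $w=\mathbb EX_i$.

We will twice use the inequality
$$w(1+w)\ln^2(1+1/w)\le1.\tag{5}$$
On substituting $1+1/w=e^{2t}$, it becomes $t\le\sinh t$.

Given a *profile* $\mathbf w\in[0,\infty)^n$, let $\ell_i(x)=\nu_{w_i}(x)/\mathbb P(X_i=x)$. On the support of $\nu_{w_i}$,
$$\ln\ell_i(x)=I_i(w_i)-\beta_i(x-w_i),\tag{6}$$
where $\beta_i=\ln(1+1/w_i)-\mu_i$ if $w_i>0$, and $\beta_i=0$ if $w_i=0$.

**Lemma 2.** *For a rule with $x_n>0$, let $w_i=\mathbb E[X_i\mid A_n]$. Then $\sum_iw_i\le s$, and for every $j$,*
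$$\frac{x_n}{x_j}\le\exp\Big(-\sum_{i>j}I_i(w_i)\Big).$$

*Proof.* The first claim holds because delivered packets are on time. For the second, independence and $\mathbb E\ell_i(X_i)=1$ give
$$x_j=\mathbb E\Big[1_{A_j}\prod_{i>j}\ell_i(X_i)\Big]\ge x_n\,\mathbb E\Big[\prod_{i>j}\ell_i(X_i)\,\Big|\,A_n\Big].$$
Apply Jensen's inequality and (6). Note that $w_i=0$ forces $X_i=0$ almost surely on $A_n$. ∎

### B. One Profile for All Nodes

The node that sends on link $j$ would like all the slack to be kept for the links after $j$. The next lemma reconciles these preferences.

**Lemma 3.** *There is a profile with $\sum_iw_i\le s$ and $w_i\le\mathbb EX_i$ such that*
$$\sum_{i>j}I_i(w_i)\le-\ln G_j(s)+Rn\qquad\text{for all }0\le j\le n.$$

*Proof.* In this proof only, number the links backwards from the destination. Apply Lemma 2 to the route formed by the $k$ links nearest the destination, with slack $s$ and the rule that never gives up. This gives numbers $y^k_l\ge0$, for $l\le k$, such that
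$$\sum_{l\le k}y_l^k\le s,\qquad\sum_{l\le k}I_l(y_l^k)\le-\ln G_{n-k}(s).$$
Define
$$F_k(\mathbf w)=\sum_{l\le k}\big(I_l(w_l)-I_l(y^k_l)\big).$$
It suffices to find $\mathbf w$ in $W=\{\mathbf w\ge0:\sum_l w_l\le s\}$ with $\max_kF_k(\mathbf w)\le Rn$. We can afterwards replace $w_l$ by $\min(w_l,\mathbb EX_l)$, which does not increase $I_l(w_l)$.

The functions $F_k$ are convex and continuous on the compact convex set $W$. By the minimax theorem, it is enough to show the following: for every random $K\in\{1,\dots,n\}$, some $\mathbf w\in W$ satisfies $\mathbb EF_K(\mathbf w)\le Rn$.

*Choice of the profile.* Let $P_l=\mathbb P(K\ge l)$ and $\bar k=\mathbb EK$. If $P_l=0$, set $w_l=0$ and omit $l$ below. Otherwise write $\mathbb E_l$ for expectation given $K\ge l$, and put
$$B_l=\frac{KP_l}{\bar k},\qquad\delta_l=-\mathbb E_l\ln B_l,\qquad h_l=\mathbb E_lH(y_l^K).$$
We have $\mathbb E_lB_l=\mathbb E[K1_{K\ge l}]/\bar k\le1$, so $\delta_l\ge0$. Define $w_l$ by
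$$H(w_l)=\max(h_l-\delta_l,\,0).$$

*Feasibility.* By (5), $H''+(H')^2\le0$, so $e^H$ is concave. Weight the conditional law of $K$ by $B_l$, and assign the missing mass $1-\mathbb E_lB_l$ to the value $y=0$. Two applications of Jensen's inequality give
$$\exp H\big(\mathbb E_l[B_ly_l^K]\big)\ge\mathbb E_l\big[B_le^{H(y_l^K)}\big]\ge e^{h_l-\delta_l}.$$
Since $H$ is nonnegative and increasing, $w_l\le\mathbb E_l[B_ly_l^K]$. Therefore
$$\sum_lw_l\le\frac1{\bar k}\,\mathbb E\Big[K\sum_{l\le K}y_l^K\Big]\le s.$$

*Cost.* We have $H(w_l)\le h_l\le H(\mathbb E_ly_l^K)$, so $w_l\le\mathbb E_ly_l^K$. Consequently
$$I_l(w_l)-\mathbb E_lI_l(y_l^K)=\mu_l\big(w_l-\mathbb E_ly_l^K\big)+h_l-H(w_l)\le\delta_l.$$
This bound no longer involves the reliabilities or the slack.

For real $u$, let $P(u)=\mathbb P(K>u)$. Then $\int_0^nP(u)\,du=\bar k$ and $\int_0^nP(u)\ln(eu)\,du=\mathbb E[K\ln K]$. Thus
$$\mathbb EF_K(\mathbf w)\le\sum_lP_l\delta_l=\sum_lP_l\ln\frac{\bar k}{P_l}-\mathbb E[K\ln K]=\int_0^nP(u)\ln\frac{\bar k}{e\,u\,P(u)}\,du.$$

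Let $g(u)=1/(e\max(u,Rn))$. Its integral over $[0,n]$ is $(1+\ln(1/R))/e$, which equals $1$ precisely because $R=e^{1-e}$. The preceding bound can be written as
$$\int_0^nP(u)\ln\frac{\bar k\,g(u)}{P(u)}\,du+\int_0^{Rn}P(u)\ln\frac{Rn}u\,du.$$
The first term is at most $\int_0^n(\bar kg-P)\,du=0$. The second is at most $\int_0^{Rn}\ln(Rn/u)\,du=Rn$. ∎

### C. From a Profile to a Rule

**Lemma 4.** *If $\sum_iw_i\le s$ and $0\le w_i\le\mathbb EX_i$, then some rule satisfies*
$$\frac{x_n}{x_j}\ge\exp\Big(-1-2\sqrt{en}-\sum_{i>j}I_i(w_i)\Big)\qquad\text{for all }0\le j\le n.$$

*Proof.* The assumption $w_i\le\mathbb EX_i$ gives $\beta_i\ge0$. Let
$$T_j=\sum_{i\le j}X_i,\qquad S_j=\sum_{i\le j}\beta_i(X_i-w_i),\qquad D_j=\max_{0\le i\le j}S_i-S_j.$$
Give the packet an independent exponential random number $\xi$ of mean one. Attempt it on link $j$ as long as an immediate success would leave $S_j\le\xi$ and $T_j\le s$. On a link with $w_j=0$, allow only one attempt.

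The event $A_j$ then says that $\max_{0\le i\le j}S_i\le\xi$, that $T_j\le s$, and that $X_i=0$ whenever $i\le j$ and $w_i=0$. Let $\tilde{\mathbb P}$ make the $X_i$ independent with laws $\nu_{w_i}$. Integrating out $\xi$ and using (6),
$$x_j=\exp\Big(-\sum_{i\le j}I_i(w_i)\Big)\ \tilde{\mathbb E}\big[e^{-D_j};\,T_j\le s\big].\tag{7}$$
The expectation in (7) is at most $1$. It remains to bound it from below for $j=n$.

Under $\tilde{\mathbb P}$, the increments of $S$ are independent and centred. By (5), each has variance at most $1$. Doob's $L^2$ inequality, applied to the increments in reverse order, gives $\tilde{\mathbb E}D_n^2\le4n$.

Since $\tilde{\mathbb E}T_n\le s$ and $s$ is an integer, (2) gives $\tilde{\mathbb P}(T_n\le s)\ge1/e$. Hence $\tilde{\mathbb E}[D_n\mid T_n\le s]\le2\sqrt{en}$. By Jensen's inequality, the expectation in (7) for $j=n$ is at least $\exp(-1-2\sqrt{en})$. ∎

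### D. A Matching Family of Routes

**Lemma 5.** *If $p_1=\dots=p_n=p<1$ and $s\ge1$, then*
$$c(\mathbf p,s)\le(1-p)^{-s}e^{n^2/s}\cdot e^3\sqrt n\,e^{-Rn}.$$

*Proof.* Let $k_0=\lfloor R(n+1)\rfloor-1$. If $k_0<1$, then $Rn<2$ and the bound exceeds $1$. So assume $k_0\ge1$.

Take a rule of efficiency $c>0$, and let $\mathbf w$ be its profile from Lemma 2. There are $\binom{s+k}k\ge s^k/k!$ nonnegative integer vectors of length $k$ with sum at most $s$. Hence $G_{n-k}(s)\ge p^k(1-p)^ss^k/k!$. Also $e^{-I_i(w)}\le pe^{H(w)}\le ep(1+w)$. For $1\le k\le n$, (4) and Lemma 2 therefore give
$$c\,(1-p)^s\,\frac{s^k}{k!}\le\prod_{i>n-k}e(1+w_i).$$

Put $y_l=e(1+w_{n+1-l})/(s+n)$ and $c'=c(1-p)^se^{-n^2/s}$. Since $(s/(s+n))^k\ge e^{-n^2/s}$, we obtain
$$\sum_{l=1}^ny_l\le e,\qquad\sum_{l\le k}\ln(ly_l)\ge\ln c'\quad(1\le k\le n).\tag{8}$$

Let $\omega_l=1/\max(l,k_0)$ for $l\le n$, and let $\omega_{n+1}=0$. Then
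$$\sum_{l=1}^n\omega_l\ge1+\ln\frac{n+1}{k_0+1}\ge1+\ln\frac1R=e.$$
Multiply the $k$th logarithmic inequality in (8) by $\omega_k-\omega_{k+1}\ge0$, and add. Using $\omega\ln(y/\omega)\le y-\omega$,
$$\frac{\ln c'}{k_0}\le\sum_l\omega_l\ln(ly_l)\le\sum_l(y_l-\omega_l)+\sum_l\omega_l\ln(l\omega_l)\le\frac1{k_0}\ln\frac{k_0!}{k_0^{k_0}}.$$
Thus $c'\le k_0!/k_0^{k_0}\le e\sqrt{k_0}\,e^{-k_0}$. The claim follows from $Rn-2\le k_0\le n$. ∎

### E. Routes with Two Links

**Lemma 6.** $c_2=3/4$.

*Proof.* Let $\phi(t)=1-G_1(s-t)/G_1(s)$ for $0\le t\le s$, and let $\phi(t)=1$ for $t>s$. This function is nondecreasing and has $\phi(0)=0$. It is convex on $\{0,\dots,s\}$, because $G_1(u)=1-(1-p_2)^{u+1}$. Put $Y=1-\phi(X_1)$ and $\zeta=\mathbb EY=G_0(s)/G_1(s)$.

We first show that
$$\mathbb E\big(\theta-\phi(X_1)\big)^+\ge\theta^2\zeta\qquad(0\le\theta\le1).\tag{9}$$
Assume $\theta>0$. Given $X_1$, let $X'$ be binomial with parameters $X_1$ and $\theta$. Then $X'$ is geometric with success probability $p_1/(p_1+\theta(1-p_1))$, which lies in $[p_1,p_1/\theta]$. So $\mathbb P(X_1=t)\ge\theta\,\mathbb P(X'=t)$ for all $t$. On $\{X_1\le s\}$, convexity gives $\mathbb E[\phi(X')\mid X_1]\le\theta\phi(X_1)$. Hence
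$$\mathbb E(\theta-\phi(X_1))^+\ge\theta\,\mathbb E(\theta-\phi(X'))^+\ge\theta\,\mathbb E[\theta-\theta\phi(X_1);\,X_1\le s]=\theta^2\zeta.$$

Now let the first link pass the smallest values of $X_1$, randomizing at the last value $t_0$, so that $x_1=\zeta$. This is possible because $\zeta\le\mathbb P(X_1\le s)$. Never give up on the second link. With $\theta=\phi(t_0)$, (9) gives
$$\frac{x_2}{G_1(s)}=\mathbb E[Y;A_1]=(1-\theta)\zeta+\mathbb E(\theta-\phi(X_1))^+\ge(1-\theta+\theta^2)\zeta\ge\tfrac34\zeta.$$
The ratios in (4) for $j=0$ and $j=1$ both equal $x_2/(\zeta G_1(s))$. So $c_2\ge3/4$.

Conversely, take a rule of efficiency $c>0$, and let $z=x_2/G_1(s)$. Then $x_1\le z/c$ and $\zeta\le z/c$, while
$$z\le\mathbb E[Y;A_1]\le\tfrac12x_1+\mathbb E(Y-\tfrac12)^+.$$
It follows that $c\le\frac12+\mathbb E(Y-\frac12)^+/\zeta$. Let $p_1,p_2\to0$, and then let $s\to\infty$. The law of $Y$ given $X_1\le s$ tends to the uniform law on $[0,1]$, so the bound tends to $3/4$. ∎

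**Theorem 1.** *We have $c_1=1$ and $c_2=3/4$. For every $n\ge1$, with $R=e^{1-e}$,*
$$\exp\big(-Rn-2\sqrt{en}-1\big)\le c_n\le e^3\sqrt n\,\exp(-Rn).$$

*Proof.* On one link, the rule $\rho_0$ has efficiency $1$. Lemma 6 gives $c_2$.

For the lower bound, forward immediately on every link with $p_i=1$. Such a link only repeats a ratio in (4). Apply Lemmas 3 and 4 to the remaining links.

For the upper bound, let $p\to0$ and then $s\to\infty$ in Lemma 5. ∎

The exponent is approached with fixed reliabilities and deadlines linear in $n$. For a positive integer $A$, take $s=An$ and $p=1-e^{-1/A^2}$. Lemma 5 then gives $c(\mathbf p,s)\le e^3\sqrt n\,e^{-(R-2/A)n}$.

## VI. Admission Control with Price-Free Forwarding

A *forwarding table* assigns a rule to each pair $(\mathbf p,s)$. The rule governs every link of the route, including the first.

Given a table, the source of flow $f$ admits each packet of slack $s$ on arrival, with a probability of its choice. These probabilities may depend on $f$, on $s$ and on all the parameters of the network. Admitted packets follow the table. This includes any scheme in which node prices affect only the admission probabilities.

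**Theorem 2.**

*(a) The table of efficient rules supports $c_L\mathbf q$ for every $\mathbf q\in\boldsymbol\Lambda$, in every network whose routes have at most $L$ links.*

*(b) For every table and every $(\mathbf p,s)$, there is a single-flow network with route $\mathbf p$ and slack $s$ in which admission control attains at most $c(\mathbf p,s)$ times the optimal throughput.*

*Thus the best worst-case guarantee of a forwarding table is exactly $c_L$.*

*Proof.* (a) Take plans that support $\mathbf q$, as in Lemma 1. Suppose that they deliver packets of flow $f$ with initial slack $s$ at rate $q_f(s)$. By (3), these packets cross link $j$ at rate at least $q_f(s)/G_j(s)$. Likewise $a_f(s)\ge q_f(s)/G_0(s)$.

Let $x_j$ be the crossing probabilities of the efficient rule, and admit these packets at rate $c_Lq_f(s)/x_n$. By (4),
$$\frac{c_Lq_f(s)}{x_n}\,x_j\le\frac{q_f(s)}{G_j(s)}\qquad(0\le j\le n).$$
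The case $j=0$ shows that enough packets arrive. The other cases show that no link carries more than it did under the plans. The delivered rate is $c_Lq_f(s)$.

(b) Let one packet arrive in each slot. If the table's rule has $x_n=0$, there is nothing to prove. Otherwise, choose $j$ attaining the minimum in (4) for that rule.

Give the sender on each link $i\ne j$ the budget $1/p_i$, which never restricts it. If $j\ge1$, give the sender on link $j$ the budget $b/p_j$, where $b=p_1\cdots p_j$. If $j=0$, put $b=1$.

The rule $\rho_j$ is feasible and delivers $bG_j(s)$. The table delivers at most $bx_n/x_j\le c(\mathbf p,s)\,bG_j(s)$. ∎

## VII. Supporting Targets from Local Information

We now let the rules depend on the budgets, but only on nearby ones. Each flow has a target, and the vector of targets is promised to lie in $\boldsymbol\Lambda$. Without deadlines this problem would need no coordination, since each source could simply admit its target rate.

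Call two nodes *neighbours* if they lie on a common route. A *protocol of radius $r$* operates as follows.

1. At the start, each node learns the labels and budgets of all nodes within $r$ neighbour steps. It also learns the labels, routes, parameters and targets of the flows through those nodes. All nodes know $V$ and share random numbers.
2. Afterwards, a node may act on its own observations and on arbitrary free messages received over its incoming links. Only the outcomes of transmission attempts travel against the direction of a link.

The protocol must satisfy (1) whenever the promise holds. This model covers $r$ initial rounds of arbitrary message exchange between neighbours. In particular, computing $k$ steps of the price iteration of [1] from expected link usages, and then using the resulting prices, has radius at most $k+1$.

The *type* $\tau$ of a flow consists of its reliabilities $p_1,\dots,p_n$, its arrival and deadline laws, and its target $q>0$. Write $Z$ for its set of crossing vectors and $a=\sum_sa(s)$ for its arrival rate. We assume that some $\mathbf z\in Z$ has $z_n\ge q$. Define
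$$m_j=\min\{z_j:\mathbf z\in Z,\ z_n\ge q\},$$
$$\gamma(\tau)=\frac1q\max\{z_n:\mathbf z\in Z,\ z_j\le m_j\text{ for all }j\}.\tag{10}$$
Thus $m_j$ is the least traffic that link $j$ must carry if the flow is to meet its target. We have $q\le m_j\le a$ and $m_n=q$.

**Theorem 3.**

*(a) A protocol of radius $0$ gives every flow $f$ throughput $\gamma(\tau_f)q_f$.*

*(b) Fix a type $\tau$ with $n$ links, a radius $r$, and $\epsilon>0$. Let $d=1+\lceil a/(\epsilon q)\rceil$. For every protocol of radius $r$, there is a network with feasible targets in which some flow has throughput at most $(1+\epsilon)\gamma(\tau)q$. All its flows have type $\tau$, and it has at most $(dn)^{r+n+4}$ nodes.*

*Proof.* (a) Each flow uses a plan attaining (10), selected from its type alone. By Lemma 1, some plans meet all the targets within the budgets. Those plans have $z_j\ge m_j$ on every link of every flow. So the selected plans also satisfy (1).

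(b) Begin with one flow $f_0$. Its senders occupy positions $1,\dots,n$ and form generation $0$. Let $h=r+n+2$. For each $g<h$, attach $d-1$ *child* flows to every sender of generation $g$. If this sender has position $j$, its children also use it at position $j$. All their other nodes are new and belong to generation $g+1$.

There are at most $2(dn)^h$ flows, and hence at most $(dn)^{h+2}$ nodes. Give each sender at position $j$ the budget
$$\frac{(d-1)m_j+a}{p_j}.$$

The targets are feasible. Let each child of a sender at position $j$ use a plan attaining $m_j$, and let $f_0$ use any plan that meets its target. Besides its children, a sender carries just one flow, whose crossing rate is at most $a$.

Now label the nodes and flows uniformly at random. After the start, messages pass only from one position to the next. So the law of a flow's crossings depends only on the initial data of nodes within distance $r+n$ of its route.

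For $f_0$ and the flows that meet it, all such nodes have generation less than $h$. Each sender among them therefore carries exactly $d$ flows. The labelled neighbourhoods of $f_0$ and of the flows that meet it consequently have the same distribution. Averaged over labellings, these flows have equal expected crossing counts over every horizon.

Choose a sequence of horizons along which the counts per slot converge for each of the finitely many labellings. By Lemma 1 and convexity, the common averaged limit $\bar{\mathbf z}$ lies in $Z$. The budget of the $j$th sender of $f_0$ gives $d\bar z_j\le(d-1)m_j+a$. Since $m_j\ge q$,
$$\bar z_j\le m_j+a/d\le(1+\epsilon)m_j.$$
Thus $\bar{\mathbf z}/(1+\epsilon)$ is feasible in (10), and $\bar z_n\le(1+\epsilon)\gamma(\tau)q$. For at least one labelling, the throughput of $f_0$ is no larger. ∎

The network may be padded with isolated nodes. Hence, for fixed $\tau$ and $\epsilon$, a guarantee above $(1+\epsilon)\gamma(\tau)$ requires radius $\Omega(\log V)$.

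It remains to evaluate $\gamma$.

**Theorem 4.** *The infimum of $\gamma(\tau)$ over types with at most $L$ links is $c_{L-1}$. Moreover, every type satisfies $\gamma(\tau)\ge\sqrt{q/a}$.*

*Proof.* A type with one link has $\gamma=1$, so let $n\ge2$.

*Lower bound.* Let $u(s)$ be the rate at which packets would cross the first link with remaining slack $s$ if the source never gave up. Take any plan with $z_n\ge q$. Let $D(s)$ be its delivery rate of packets that crossed the first link with remaining slack $s$. Applying (3) to the rest of the route gives
$$D(s)\le u(s)G_1(s),\qquad z_j\ge\sum_s\frac{D(s)}{G_j(s)}\quad(1\le j\le n).$$

Define $D^*$ by filling the upper bounds $u(s)G_1(s)$ in decreasing order of $s$ until the total is $q$. Every $G_j$ is nondecreasing, so $D^*$ minimizes all the sums simultaneously. Thus
$$m_j\ge\sum_s\frac{D^*(s)}{G_j(s)}\qquad(1\le j\le n).\tag{11}$$

Let the source use a threshold on the remaining slack, randomized at the boundary. It can thereby send packets across the first link with slack $s$ at rate exactly $D^*(s)/G_1(s)$.

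Let $x_j(s)$, with $x_1(s)=1$, be the crossing probabilities of an efficient rule for links $2,\dots,n$ and slack $s$. The second node keeps a packet with probability $c_{n-1}G_1(s)/x_n(s)\le1$, and kept packets follow that rule. For $j\ge2$, they cross link $j$ at rate
$$c_{n-1}D^*(s)\frac{x_j(s)}{x_n(s)}\le\frac{D^*(s)}{G_j(s)}.$$
By (11), this plan is feasible in (10). It delivers $c_{n-1}q\ge c_{L-1}q$.

*Upper bound.* Take the route $(1,p_2,\dots,p_L)$, one packet of slack $s$ per slot, and the target $q=p_2\cdots p_L$. Each rule $\rho_j$ delivers at least $q$. Thinning it to deliver exactly $q$ shows that $m_j\le q/G_j(s)$.

So any $\mathbf z$ that is feasible in (10) and has $z_L>0$ satisfies
$$\frac{z_L}q\le\min_{1\le j\le L}\frac{z_L}{z_jG_j(s)}\le c\big((p_2,\dots,p_L),s\big).$$
The second inequality follows by conditioning on crossing the first link. Now take the infimum over $p_2,\dots,p_L$ and $s$.

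*The bound in terms of $q/a$.* Let $j$ be the first index with $m_j\le\sqrt{aq}$. It exists because $m_n=q$. Take a plan attaining $m_j$. For $i<j$, it has $z_i\le a\le m_i\sqrt{a/q}$. For $i\ge j$, it has $z_i\le\sqrt{aq}\le m_i\sqrt{a/q}$. Thinning it by the factor $\sqrt{q/a}$ makes it feasible in (10). ∎

## VIII. Examples

**A short route.** Take reliabilities $(1,\frac12,\frac12)$, one packet per slot, a deadline of four slots, and the target $q=\frac14$. The slack is $1$, and $G_1(1)=\frac12$, $G_2(1)=\frac34$ and $G_2(0)=\frac12$. Hence $(m_1,m_2,m_3)=(\frac12,\frac13,\frac14)$.

Within these limits, packets can cross the second link undelayed at rate at most $\frac14$. The best plan fills the remaining $\frac1{12}$ with packets that have been delayed once. It delivers
$$\tfrac14\cdot\tfrac34+\tfrac1{12}\cdot\tfrac12=\tfrac{11}{48}.$$
So in networks made of copies of this flow, the best guarantee of any fixed-radius protocol is exactly $11/12$.

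**A deadline that is usually met.** The rule $\rho_0$ shows that $c(\mathbf p,s)\ge G_0(s)$. Here $G_0(s)$ is the on-time probability when there are no budgets. No better bound in terms of this probability alone is possible.

To see this, fix $\sigma\in(0,1)$. Take $k$ links of reliability $\frac12$ followed by one link of reliability $k^{-3/4}$, and let $s=\lfloor k+k^{3/4}\ln\frac1{1-\sigma}\rfloor$. The delay $T=X_1+\dots+X_k$ has mean $k$ and variance $2k$. As $k\to\infty$, we therefore have $G_k(s-T)\to\sigma$ in $L^1$, whereas $G_k(s)\to1$.

It follows that $G_0(s)\to\sigma$, and that $x_{k+1}\le\sigma x_k+o(1)$ uniformly over rules. An efficient rule has $x_k\ge x_{k+1}\ge G_0(s)^2$, which stays bounded away from zero. Hence $c(\mathbf p,s)\to\sigma$. By Theorem 2(b), every forwarding table is held to a fraction $\sigma+o(1)$ of the optimum on these routes, for some choice of budgets.

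## IX. Conclusions

On fixed routes with time-average budgets, the node prices of [1] do more than regulate admission. They also determine where delayed packets should be discarded. If that decision is made without prices, the best worst-case guarantee is exactly $c_L=\exp(-e^{1-e}L+O(\sqrt L))$ of the rate region.

When feasible targets are given, the best guarantee of a fixed-radius protocol is exactly $c_{L-1}$. There is no loss for two links, and the guarantee is $3/4$ for three. The loss is small when targets are close to arrival rates: a flow that asks for at least $90\%$ of its packets can be given more than $94\%$ of its target at radius zero.

We have not determined $c_n$ exactly for $n\ge3$, or the best guarantee as a function of $q/a$.
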